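# Irrational Rates and Curved Tradeoffs in Blackwell Approachability

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who must be both calibrated and accurate is playing a vector-valued game with two kinds of error. For such a game one asks which pairs of errors $(T^{a_1},T^{a_2})$ can be guaranteed at the end of $T$ rounds. The tradeoffs usually derived from Blackwell's approachability theorem are piecewise linear, with rational corners. We show that optimal tradeoffs obey no such law. Every decreasing semialgebraic curve over $\mathbb Q$ in a compact part of $(0,1/2)^2$ is the exact tradeoff of a single finite game with integer losses. In particular, every algebraic number in $(0,1/2)$ is the minimax exponent for approaching the negative orthant in some finite game. So is an explicit transcendental number. The proof constructs games in which a successful adversary is forced to run a prescribed piecewise linear program on the exponents of its own strategy.

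## 1 Introduction

An online learner is often judged by several criteria at once. Blackwell (1956) treated the criteria as coordinates of a vector loss and determined when all cumulative losses can be kept sublinear. When they can, his strategy keeps them at $O(\sqrt T)$. This bound is not always tight, and one criterion can sometimes be improved at the expense of another. Okoroafor, Kleinberg and Sun (2023) studied this for online recalibration. They asked which pairs of exponents are achievable for regret and calibration error, and proposed approachability as the tool for finding out. In this paper we ask their question of approachability itself: which regions of exponents can a finite game have? We show that essentially every semialgebraic region occurs.

### 1.1 Motivation

**Two errors, two exponents.** Okoroafor et al. obtain cumulative regret $T^{1-x}$ and calibration error $T^{2x}$ for $x\in[1/3,2/5]$. Hu, Tian and Yang (2026) improve this to the optimal pair $(T^{1/3},T^{2/3})$ using an imbalanced form of approachability. It is natural to hope for a general method that takes a game, balances finitely many powers of $T$, and returns its optimal tradeoff.

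**Why one expects rational exponents.** A finite game is described by finitely many linear inequalities, and quantities definable from such data grow like rational powers of their parameters. This is why the discounted value of a finite stochastic game has a Puiseux expansion (Bewley and Kohlberg, 1976). Our results show that this reasoning does not extend to approachability with a known horizon.

### 1.2 Problem formulation

A *finite game* consists of integer matrices $U^1,\dots,U^K$ of equal size, one for each objective. The objectives are split into two groups. The horizon $T$ is known, and each round proceeds as follows.

1. The learner picks a distribution $x_t$ over rows.
2. The adversary sees $x_t$ and picks a column $y_t$.
3. Each objective $v$ incurs the loss $(x_t^\top U^v)_{y_t}$.

After round $T$, let $E_i$ be the largest cumulative loss of an objective in group $i$. Write $V_T$ for the minimax value of $\max(E_1,E_2)$. When it is positive, $V_T/T$ is the optimal $\ell_\infty$ distance from the average loss to the negative orthant.

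A pair $(a_1,a_2)$ is *achievable* if, for every $\eta>0$ and all large $T$, some strategy guarantees both $E_1\le T^{a_1+\eta}$ and $E_2\le T^{a_2+\eta}$. The achievable set is closed and upward closed. If the orthant is approachable, the set contains $(1/2,1/2)$.

As in Okoroafor et al., losses are evaluated at the mixed action and errors are measured at the horizon.

### 1.3 Our results

**Theorem 1.** *Let $D\ge4$ be an integer and $\kappa=1/D$. Let $\mathcal U\subseteq[\kappa,1/2]^2$ be closed, upward closed in this square, and semialgebraic over $\mathbb Q$. Suppose it contains every pair in the square with $\max(a_1,a_2)\ge1/2-\kappa$. Then there is a finite game whose achievable pairs in $[\kappa,1/2]^2$ are exactly $\mathcal U$.*

For example, there is a finite game in which a pair in $[1/20,1/2]^2$ is achievable if and only if $a_1^2+a_2^2\ge1/5$. This region is neither polygonal nor convex.

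**Theorem 2.** *For every algebraic $\alpha\in(0,1/2)$ there is a finite game with $V_T=T^{\alpha+o(1)}$. The same holds for the transcendental number*
$$\alpha_*=\sum_{n\ge1}10^{-n-(3^n-1)/2}.$$

In both theorems the game is fixed while $T$ grows. The games are large and built for the purpose, and they do not change the known rates for recalibration itself. We make no claim about horizon-free strategies or about the losses of sampled actions.

### 1.4 Comparison to prior work

**Rates of approachability.** Mannor and Perchet (2013) give conditions for the average rates $1/T$ and $1/\sqrt T$. Abernethy, Bartlett and Hazan (2011) reduce approachability to online linear optimization, and Lee et al. (2022) give a general $O(\sqrt T)$ bound for multiobjective problems. Dann et al. (2024) work in the model used here and show that the former reduction can fail to preserve the optimal rate. We know of no earlier finite game with an irrational exponent or a curved region of exponents.

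**Calibration and recalibration.** Less familiar exponents appear in bounds for sequential calibration (Dagan et al., 2025; Dai and Fishelson, 2026). In those bounds, as in recalibration, the number of forecasts grows with $T$. Our games have fixed dimension.

**Repeated games with incomplete information.** We use the martingale duality of Aumann and Maschler (1995), as developed by De Meyer (1996) and Gensbittel (2015). In that theory Zamir (1971) found growth of order $\sqrt T$, and Sandomirskiy (2018) gave conditions separating bounded growth from $\sqrt T$ growth. Representing polynomials as values of games goes back to Mertens and Zamir (1971).

**Computation by piecewise linear maps.** Our programs borrow three devices: squaring by digit shifts (Yarotsky, 2017), storing counters as powers of two (Koiran, Cosnard and Garzon, 1994), and shrinking a computation geometrically (Asarin and Maler, 1998). The new step is to make a game with no state enforce such a computation.

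## 2 Background

### 2.1 Games over a polytope

Fix a rational polytope $P$ inside a unit cube, and call its points *positions*. A *gadget* is a rational polytope $X$ together with a function
$$f(x,\lambda)=\max_y\phi_y(x,\lambda),\qquad x\in X,\ \lambda\in P.$$
Here $y$ ranges over a finite set and each $\phi_y$ is biaffine with rational coefficients. Sums of biaffine functions, their absolute values and their positive parts have this form.

A gadget defines a finite game. The rows are the vertices of $X$ and the columns are the indices $y$. Each vertex $v$ of $P$ is an objective with loss $\phi_y(x,v)$. Scaling the losses to integers does not affect exponents.

For a finitely supported distribution $\pi$ on $P$, write $\bar\lambda$ for its mean and define the *value*
$$w(\pi)=\min_{x\in X}\mathbb E_{\lambda\sim\pi}f(x,\lambda).$$

### 2.2 Martingale duality

All martingales $(\lambda_t)$ below live on finite probability spaces, take values in $P$, and start at a deterministic point. We write $\pi_t$ for the conditional law of $\lambda_{t+1}$ given the history at time $t$.

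**Lemma 3.** *Let $\ell$ be affine. The learner can guarantee $\sum_t\phi_{y_t}(x_t,v)\le\ell(v)$ for all vertices $v$ if and only if every martingale satisfies $\mathbb E\sum_{t<T}w(\pi_t)\le\ell(\lambda_0)$.*

*Proof.* For affine $z$, put $\Phi_0(z)=\max_Pz$ and $\Phi_n(z)=\min_x\max_y\Phi_{n-1}(z+\phi_y(x,\cdot))$. The guarantee is possible exactly when $\Phi_T(-\ell)\le0$.

Let $W_n(\lambda)$ be the supremum of $\mathbb E\sum_{t<n}w(\pi_t)$ over martingales starting at $\lambda$. We claim that $\Phi_n(z)=\sup_P(z+W_n)$. By induction and the minimax theorem,
$$\Phi_n(z)=\min_x\sup_\pi\mathbb E_\pi\big[z+f(x,\cdot)+W_{n-1}\big]=\sup_\pi\big[z(\bar\lambda)+w(\pi)+\mathbb E_\pi W_{n-1}\big].$$
The right side is $\sup_P(z+W_n)$. ∎

We measure the size of a step in two ways, with $i$ ranging over coordinates:
$$d(\pi)=\mathbb E\|\lambda-\bar\lambda\|_1,\qquad J(\pi)=\mathbb E\sum_i\big[(\bar\lambda_i/2-\lambda_i)_++(\lambda_i-2\bar\lambda_i)_+\big]\le d(\pi).$$
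Every martingale of length $n$ satisfies
$$\mathbb E\sum_t d(\pi_t)^2=O(1),\qquad\mathbb E\sum_t d(\pi_t)=O(\sqrt n),\qquad\mathbb E\sum_t J(\pi_t)=O(1).\tag{1}$$
The first bound is orthogonality of increments, and the second follows by Cauchy–Schwarz. For the third, each term of $J$ is at most a constant times the Bregman divergence of $x\log x$, and the expectations of these divergences telescope. Throughout, $C$ and $O(\cdot)$ may depend on the game.

### 2.3 Combining gadgets

**Lemma 4.** *Sums and minima of values of gadgets are values of gadgets. If $Q$ is obtained from rational polynomials by finitely many maxima and minima, then some gadget satisfies*
$$Q(\bar\lambda)\le w(\pi)\le Q(\bar\lambda)+Cd(\pi).$$

*Proof.* For a sum, use $f_1+f_2$ on $X_1\times X_2$. For a minimum, use $pf_1(x_1,\lambda)+(1-p)f_2(x_2,\lambda)$ with $p\in[0,1]$. This is a gadget in the variables $(p,px_1,(1-p)x_2)$.

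Since $f$ is convex and Lipschitz in $\lambda$, the second claim only requires $\min_xf(x,\lambda)=Q(\lambda)$. Let $Q=\sum_\mu Q_\mu\mu$ be a polynomial. Give the learner a variable $x_\mu\in[0,1]$ for each monomial of degree at most $\deg Q$, with $x_1=1$. Take
$$f=\sum_\mu Q_\mu x_\mu+\Big(\sum_\mu|Q_\mu|\Big)\sum_{\deg\mu<\deg Q}\ \sum_i|x_{\mu\lambda_i}-\lambda_ix_\mu|.$$
The double sum bounds every $|x_\mu-\mu(\lambda)|$, so the minimum of $f$ is $Q(\lambda)$. Minima are handled as above, and maxima by $\max(f_1,f_2)$ on $X_1\times X_2$. ∎

## 3 Tradeoffs via Programs

### 3.1 Programs

A *program* is a pair of sets $I\subseteq[-1,1]^k$ and $R\subseteq[-1,1]^k\times[-1,1]^k$, each a finite union of rational polytopes. The coordinates are called *registers*. Distances are in the sup norm.

A *run* is a sequence $\xi_1,\xi_2,\dots$ with $\xi_1\in I$, together with points $\tilde\xi_n$ such that $(\tilde\xi_n,\xi_{n+1})\in R$. Its $n$th *error* is $\|\tilde\xi_n-\xi_n\|$, and it is *exact* if all errors vanish. Its *input* is the pair formed by the first two registers of $\xi_1$.

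**Definition 5.** A nonempty compact set $S\subset(0,1)^2$ is *verifiable* if there are a program and a Lipschitz function $\varphi:[-1,1]^k\to[0,\infty)$ with the following properties.

- Every point of $S$ is the input of an infinite exact run.
- For $\xi\in I$, the input of $\xi$ is within $\varphi(\xi)$ of $S$.
- For $(\xi,\xi')\in R$, we have $\varphi(\xi')\ge2\varphi(\xi)$.

Call an inequality *elementary* if it says that a sum of at most four terms is nonnegative, where each term is $\pm1$ or plus or minus a register.

**Lemma 6.** *Let $S$ be verifiable and $B\ge1$. There is a program, with all polytopes given by elementary inequalities, such that:*

1. *Every point of $S$ is the input of an infinite exact run.*
2. *If a run $\xi_1,\dots,\xi_N$ has input at distance $\Delta$ from $S$, and its $n$th error is at most $B^n\Delta$ for all $n<N$, then $(2B)^N\Delta\le1$.*

The proof is in Appendix A.1. The rest of this section proves the following theorem.

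**Theorem 7.** *Let $\kappa=1/D$ for an integer $D\ge4$, and let $\Gamma\subseteq[\kappa,1/2-\kappa]^2$. Suppose $S=\{(1-2\alpha_1,1-2\alpha_2):\alpha\in\Gamma\}$ is verifiable. Then there is a finite game with the following properties.*

1. *A pair $a\in[\kappa,1/2]^2$ is achievable if no $\alpha\in\Gamma$ has both $\alpha_1>a_1$ and $\alpha_2>a_2$.*
2. *For $\alpha\in\Gamma$, $\eta>0$ and all large $T$, no strategy guarantees $E_i\le T^{\alpha_i-\eta}$ for both $i$.*

### 3.2 Reduction

By Lemma 3 we may think of the adversary as steering a martingale. We will pay it at positions that encode an input, and fine it unless it keeps moving along a parabola until the horizon. A martingale can move along a parabola only by sending some mass below it. The only permitted positions below the parabola will encode the next state of the program, and there the same obligation begins again.

Set $L=40D^2$ and $B=9LD$, and take the program of Lemma 6.

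**Positions.** A position has coordinates $e_1,e_2,\sigma_1,\sigma_2,\rho,\omega$ and two *blocks* $j\in\{0,1\}$. Block $j$ consists of $m_j,b_j,c_j$ and a pair $z^+_{ji},z^-_{ji}$ for each $i\in\{\mathrm{clk},\mathrm{scl},1,\dots,k\}$. The two extra indices stand for a clock and a scale.

The polytope $P$ requires all coordinates to lie in $[0,1]$, with $e_1+e_2=1$ and $b_j,c_j\le m_j$. Group $i$ consists of the vertices with $e_i=1$. We write
$$\theta_j=b_j/m_j,\qquad Z_{ji}=z^+_{ji}/m_j,\qquad\zeta(\lambda)=\min(e_1\sigma_1^L,\ e_2\sigma_2^L),$$
with $\theta_j=0$ when $m_j=0$. A register value $\xi_i$ will be stored as $Z_{ji}=Z_{j,\mathrm{scl}}^{\,\xi_i}$.

**Modes.** Write $F\lesssim G$ for the polynomial inequality obtained from $F\le2G$ by clearing denominators, and $F\approx G$ for both directions. A *mode* is a list of constraints. Every mode contains, for both $j$ and all $i$,
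$$z^+_{ji}z^-_{ji}\approx m_j^2,\qquad z^+_{j,\mathrm{clk}}\approx m_j\rho.\tag{2}$$

There is one *start mode* for each polytope of $I$. Its *active block* is $0$. For $i=1,2$ it requires
$$m_0c_0=b_0^2,\quad m_1c_1\ge b_1^2,\quad\rho^2\lesssim m_0,\quad\sigma_i^D\lesssim\rho,\quad Z_{0,\mathrm{scl}}\approx\rho,\quad Z_{0i}\approx\sigma_i.$$
It also contains the *translation* of each inequality of the polytope. To translate, replace $\xi_i$ by $Z_{0i}$, the constant $1$ by $Z_{0,\mathrm{scl}}$, a minus sign by a reciprocal, and "sum $\ge0$" by "product $\lesssim1$".

There is one *step mode* for each polytope of $R$ and each choice of active block $j$. With $j'=1-j$, it requires
$$m_jc_j=b_j^2,\quad\sigma_1=\sigma_2=0,\quad z^+_{j',\mathrm{scl}}\lesssim m_j,\quad Z_{j,\mathrm{scl}}^2\approx Z_{j',\mathrm{scl}}.$$
It also contains the translated inequalities of its polytope. Now an old register $\xi_i$ becomes $Z_{j'i}$, a new register $\xi'_i$ becomes $Z_{ji}^2$, and $1$ becomes $Z_{j',\mathrm{scl}}$.

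Every constraint except $\sigma_i^D\lesssim\rho$ has degree at most $8$. The *violation* of a mode at $\lambda$ is the largest amount by which one of its constraints fails. Let $\operatorname{viol}(\lambda)\ge0$ be the least violation over all modes.

**The game.** Lemma 4 gives a gadget with
$$-\operatorname{viol}(\bar\lambda)\le w^{\rm pos}(\pi)\le-\operatorname{viol}(\bar\lambda)+Cd(\pi).\tag{3}$$
We use four more gadgets, each with its own variables $x',x_0,\dots,x_L\in[0,1]$:
$$f_j^{\rm mov}=|b_j-x'm_j|-x_L+(x_0-m_j)_++\sum_{l=1}^L(x_l-\rho x_{l-1})_+\qquad(j=0,1),$$
$$f_i^{\rm gain}=|\omega x_L-x'|+(e_i-x_0)_++\sum_{l=1}^L(\sigma_ix_{l-1}-x_l)_+\qquad(i=1,2).$$
By Lemma 4 there is a single gadget with value $w=\operatorname{gain}-\operatorname{pen}$, where
$$\operatorname{gain}=\min(w_1^{\rm gain},w_2^{\rm gain}),\qquad\operatorname{pen}=-\min(0,w^{\rm pos},w_0^{\rm mov},w_1^{\rm mov}).$$
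This gadget defines our game.

**Lemma 8.** *With bars denoting quantities evaluated at $\bar\lambda$,*
$$\min_\theta\mathbb E|b_j-\theta m_j|-\bar m_j\bar\rho^L\ \le\ w_j^{\rm mov}(\pi)\ \le\ \mathbb E|b_j-\bar\theta_jm_j|-2^{-L-1}\bar m_j\bar\rho^L+CJ(\pi),\tag{4}$$
$$0\le\operatorname{gain}(\pi)\le C\zeta(\bar\lambda)d(\pi)+CJ(\pi).\tag{5}$$
*Suppose $\pi$ puts mass at least $1/3$ on each of two positions $\lambda^\pm$ that agree in $e$ and $\sigma$ and differ by $2\delta$ in $\omega$. Then $\operatorname{gain}(\pi)\ge\frac23\delta\,\zeta(\lambda^+)$.*

*Proof.* In $f_j^{\rm mov}$ the positive parts sum to at least $x_L-m_j\rho^L$. Their sum is convex in $\lambda$, so Jensen's inequality gives the lower bound in (4). For the upper bound, take $x'=\bar\theta_j$ and $x_l=(\bar m_j/2)(\bar\rho/2)^l$.

For (5), take $x_l=\min(1,2\bar e_i)\min(1,2\bar\sigma_i)^l$ and $x'=\bar\omega x_L$.

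Finally, $f_i^{\rm gain}\ge0$ everywhere. Its average over $\lambda^\pm$ is at least $\delta x_L+(e_i\sigma_i^L-x_L)_+\ge\delta e_i\sigma_i^L$. ∎

### 3.3 Proof of approachability

Let $\Pi_n(\lambda)$ be the infimum of $\mathbb E\sum_{t<n}\operatorname{pen}(\pi_t)$ over martingales starting at $\lambda$. It is nondecreasing in $n$. Call $\lambda$ *$\tau$-valid* in a mode if that mode has violation at most $\tau^{-\kappa}$.

We consider sequences of positions indexed by integers $\tau\to\infty$ and pass to subsequences freely. The *exponent* of a quantity $F\ge0$ is $\lim(-\log_\tau F)$. We write $F\preceq G$ for $F\le\tau^{o(1)}G$.

**Reading off exponents.** Along a $\tau$-valid sequence, a monomial constraint $F\lesssim G$ implies $F\preceq G$ whenever $F$ has exponent below $\kappa$. Suppose $m_j$ has exponent at most $\kappa/20$. Then (2) shows that $\rho$ and all $z^\pm_{ji}$ have exponents at most $\kappa/10$. Hence every monomial constraint of degree at most $8$ among such quantities holds exactly at the level of exponents. In particular, $z^+_{ji}/m_j$ and $z^-_{ji}/m_j$ have opposite exponents, and $Z_{j,\mathrm{clk}}$ has the exponent of $\rho$.

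The key lemma says that a position with small penalty has a successor with small penalty.

**Lemma 9.** *Let $\lambda$ be a sequence that is $\tau$-valid in a mode with active block $j$. Let $h$ and $r$ be the exponents of $m_j$ and $\rho$, and put $\varepsilon=2Lr-1$. Suppose that $h,\varepsilon\le\kappa/20$ and that*
$$\Pi_n(\lambda)\preceq m_j\tau^\gamma,\qquad n=\Theta(\tau),\quad 0\le\gamma\le\tfrac12,\quad\gamma<\tfrac{1-\varepsilon}2.$$
*Then $\varepsilon\ge0$. Moreover, there is a sequence $\lambda'$, $\tau$-valid in a step mode with active block $1-j$, such that:*

1. *$m_j'\succeq\tau^{-\varepsilon}m_j$.*
2. *For every $i$, the exponents of $Z'_{ji}$ and $Z_{ji}$ differ by at most $\varepsilon$.*
3. *$\Pi_{\lfloor n/2\rfloor}(\lambda')\preceq m'_j\tau^{\gamma+\varepsilon}$.*

The proof is in Appendix A.2. Its idea is as follows. To avoid the penalty in (4), the ratio $\theta_j$ must acquire variance $\tau^{-\varepsilon}$. This forces a $\tau^{-\varepsilon}$ fraction of the mass $m_j$ below the parabola $c_j/m_j=\theta_j^2$. Markov's inequality, applied to both $z^+$ and $z^-$, shows that some of this mass keeps its stored values.

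**Proposition 10.** *Let $a$ satisfy the hypothesis of Theorem 7(1), and let $\eta>0$. For all large $\tau$, every $\tau$-valid position satisfies*
$$\sqrt\tau\,\zeta(\lambda)\le e_1\tau^{a_1+\eta}+e_2\tau^{a_2+\eta}+\frac{\Pi_\tau(\lambda)}{\log^3\tau}.$$

*Proof.* Suppose the inequality fails along a sequence. Then
$$\sqrt\tau\,\sigma_i^L>\tau^{a_i+\eta}\quad(i=1,2),\qquad\Pi_\tau(\lambda)\preceq\sqrt\tau\,\sigma_1^L.\tag{6}$$

*The first state.* Each $\sigma_i$ has exponent at most $1/(2L)$, so the mode is a start mode. Let $r_1$ and $h_1$ be the exponents of $\rho$ and $m_0$. The constraints $\sigma_i^D\lesssim\rho$ and $\rho^2\lesssim m_0$ give $r_1\le D/(2L)$ and $h_1\le2r_1\le\kappa/40$. They also give
$$\Pi_\tau(\lambda)\preceq\tau^{1/2-\kappa Lr_1}\preceq m_0\,\tau^{1/2-(\kappa L-2)r_1}.$$
If $\varepsilon_1=2Lr_1-1$ were negative, Lemma 9 with $\gamma=1/2$ would give a contradiction. So $r_1\ge1/(2L)$, and $\Pi_\tau(\lambda)\preceq m_0\tau^{\gamma_1}$ with $\gamma_1=1/2-\kappa/3$.

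The exponent of $Z_{0,\mathrm{scl}}$ is $g_1=r_1$. Dividing the exponents of $Z_{01},\dots,Z_{0k}$ by $g_1$ gives a point $\xi_1\in I$. Let $s$ be its input. Then $\sigma_i$ has exponent $r_1s_i$, so $s_i\ge\kappa$, and (6) gives
$$(1+\varepsilon_1)s_i\le1-2a_i-2\eta.$$
By hypothesis, every $s^*\in S$ has $s^*_i\ge1-2a_i$ for some $i$. Therefore
$$\Delta:=\operatorname{dist}(s,S)\ge\kappa\varepsilon_1+2\eta>0.\tag{7}$$

*Extending the run.* We apply Lemma 9 repeatedly. At stage $n$, define $h_n,r_n,\varepsilon_n,\gamma_n,g_n,\xi_n$ as above from the current active block. We maintain that $\xi_1,\dots,\xi_n$ is a run whose $l$th error is at most $B^l\Delta$, and that
$$\varepsilon_n\le(3L)^{n-1}D\Delta,\qquad3^{1-n}r_1\le g_n\le(5/8)^{n-1}r_1,$$
$$\max(h_n-h_1,\ \gamma_n-\gamma_1)\le\sum_{l<n}(2\varepsilon_l+g_l).$$
These statements hold for $n=1$ by (7).

Assume they hold through stage $n$. Lemma 6 gives $\Delta\le(2B)^{-n}$, so
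$$\varepsilon_n\le\frac{6^{-n}}{3L}\le\frac{g_n}4.$$
It follows that $r_1\le1/L$ and $\sum_{l\le n}(2\varepsilon_l+g_l)\le3/L$. Thus $h_n\le5/L\le\kappa/20$ and $\gamma_n\le1/2-\kappa/3+3/L$. Lemma 9 applies. It shows that $\varepsilon_n\ge0$ and gives a successor $\lambda'$.

Let $j$ be the old active block, and let $\tilde g_n$ be the exponent of $Z'_{j,\mathrm{scl}}$. Then $|\tilde g_n-g_n|\le\varepsilon_n$. The step mode gives the following.

- We have $m'_{1-j}\succeq m'_j\tau^{-\tilde g_n}$. So $h$ and $\gamma$ each increase by at most $2\varepsilon_n+g_n$. Both masses of $\lambda'$ have exponent at most $5/L$, so exponents can be read off.
- We have $g_{n+1}=\tilde g_n/2\in[\frac38g_n,\frac58g_n]$.
- The clock gives $r_{n+1}\le r_n+\varepsilon_n$, so $\varepsilon_{n+1}\le3L\varepsilon_n$.
- Let $\tilde\xi_n$ be the vector of exponents of $Z'_{j1},\dots,Z'_{jk}$, divided by $\tilde g_n$. The translated inequalities say that $(\tilde\xi_n,\xi_{n+1})\in R$.

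Finally,
$$\|\tilde\xi_n-\xi_n\|\le\frac{2\varepsilon_n}{\tilde g_n}\le\frac{3\varepsilon_n}{g_n}\le6L(9L)^{n-1}D\Delta\le B^n\Delta.$$
This completes the induction. Hence $(2B)^n\Delta\le1$ for every fixed $n$, which contradicts (7). ∎

*Proof of Theorem 7(1).* Fix $\eta>0$ and a martingale of length $T$. Let $\mathrm{Pen}$ be its expected total penalty, and put $\ell=e_1T^{a_1+\eta}+e_2T^{a_2+\eta}$. For each power of two $\tau$, the steps $t$ with $\tau\le T-t<2\tau$ form a *window*. Windows with $\tau$ below a large constant $\tau_0$ contribute $O(1)$ gain.

If $\lambda_t$ is not $\tau$-valid, then (3) and (5) give
$$\operatorname{gain}(\pi_t)-\tfrac12\operatorname{pen}(\pi_t)\le Cd(\pi_t)-\tfrac12\tau^{-\kappa}\le C^2\tau^\kappa d(\pi_t)^2.$$
By (1), these steps have expected gain at most $\mathrm{Pen}/2+O(T^\kappa)$.

For valid steps we use (5). The $J$ terms total $O(1)$. By (1), steps with $\zeta(\lambda_t)\le\tau^{-1/2}$ contribute $O(1)$ per window. Split the other valid steps of a window into $O(\log\tau)$ classes, on each of which $\zeta$ varies by a factor of at most two.

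Let $\nu$ be the first step of a given class, and count all terms below as zero if there is none. Applying (1) conditionally at $\nu$, and then Proposition 10, bounds the contribution of the class by
$$C\,\mathbb E[\sqrt\tau\,\zeta(\lambda_\nu)]\le C\,\mathbb E\Big[\ell(\lambda_\nu)+\frac{\Pi_\tau(\lambda_\nu)}{\log^3\tau}\Big]\le C\ell(\lambda_0)+\frac{C\,\mathrm{Pen}}{\log^3\tau}.$$
The last inequality uses optional stopping and the fact that at least $\tau$ steps remain.

The sum of $1/\log^2\tau$ over powers of two converges. For large $\tau_0$, the total coefficient of $\mathrm{Pen}$ from valid steps is therefore at most $1/2$. Altogether,
$$\mathbb E\sum_{t<T}w(\pi_t)\le O(\log^2T)\,\ell(\lambda_0)+O(T^\kappa)\le T^\eta\ell(\lambda_0)$$
for large $T$, uniformly over martingales. Lemma 3 gives a strategy with $E_i\le T^{a_i+2\eta}$ for both $i$. ∎

### 3.4 A matching adversary

*Proof of Theorem 7(2).* Assume $\eta<1$. Take an infinite exact run $(\xi_n)$ with input $s_i=1-2\alpha_i$. Set
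$$r=\frac{1+\eta}{2L},\qquad g_n=2^{1-n}r,\qquad h_1=2r,\qquad h_{n+1}=h_n+g_n,\qquad q=T^{-1-\eta/2}.$$

*Reference positions.* We define positions $\lambda^{(n)}$ for $n\ge1$. All have $\rho=T^{-r}$ and $\omega=1/2$. All have the same $e$, chosen so that $e_1\rho^{Ls_1}=e_2\rho^{Ls_2}$. Put $\sigma_i=\rho^{s_i}$ for $n=1$ and $\sigma_i=0$ afterwards. The blocks are as follows, always with $b=m/2$, $Z_{\rm clk}=\rho$ and $z^-=m^2/z^+$.

- The active block is $0$ for odd $n$ and $1$ for even $n$. It has $m=T^{-h_n}$, $c=m/4$, $Z_{\rm scl}=T^{-g_n}$ and $Z_i=T^{-g_n\xi_{n,i}}$.
- For $n\ge2$, the other block is the active block of $\lambda^{(n-1)}$, with $c$ lowered to $m/8$.
- For $n=1$, the other block has $m=\rho^2$, $c=m/2$, and all remaining $Z$'s equal to $1$.

Then $\lambda^{(1)}$ satisfies a start mode and each later $\lambda^{(n)}$ satisfies a step mode. Every constraint $\lesssim$ holds with constant $1$ in place of $2$.

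None of the coordinates $m,z^\pm,\rho,\sigma$ increases from $\lambda^{(n)}$ to $\lambda^{(n+1)}$. Only the rewritten block needs checking. For $n\ge2$, the exponent of its mass rises by $g_n+g_{n-1}$, while the exponents of its $Z$'s change by at most $g_{n+1}+g_{n-1}$. For $n=1$ these two amounts are $g_1$ and $g_2$.

*The martingale.* Start at $\lambda^{(1)}$, at level $1$. Suppose we are at position $\lambda$ and level $n$, with active block $j$. Put
$$\lambda^\circ=\frac{\lambda-q\lambda^{(n+1)}}{1-q},\qquad\delta^2=\frac{c_j^\circ}{m_j^\circ}-(\theta_j^\circ)^2.$$
We maintain that $m_j$ has its reference value and that $c_j=m_j\theta_j^2$. A direct computation then gives
$$\delta^2=\frac q{1-q}\Big(\frac18-\frac{(\theta_j-1/2)^2}{1-q}\Big),$$
which lies in $[q/10,q]$ when $\theta_j\in[3/8,5/8]$.

Obtain $\lambda^\pm$ from $\lambda^\circ$ by adding $\pm\delta$ to $\omega$, adding $\pm m_l^\circ\delta$ to $b_l$ for both blocks $l$, and adding $\pm2b_j^\circ\delta$ to $c_j$. Both new positions satisfy $m_jc_j=b_j^2$.

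With probability $q$, move to $\lambda^{(n+1)}$ and level $n+1$. Otherwise move to $\lambda^+$ or $\lambda^-$ with equal probability. This is a martingale step. Freeze the process if it reaches level $N=\lceil4/\eta\rceil+1$, or if one of $\theta_0,\theta_1,\omega$ leaves $[3/8,5/8]$.

Level $N$ is reached with probability at most $(qT)^{N-1}\le T^{-2}$. Within a level, each of $\theta_0,\theta_1,\omega$ starts at $1/2$, has total drift $O(qT)=o(1)$, and has symmetric increments of size at most $\sqrt q$. By Azuma's inequality, the total probability of freezing is $O(T^{-2})$.

*The payoff.* Before freezing, the coordinates $m,z^\pm,\rho,\sigma$ and the inactive $c$ stay within a factor $1+O(qT)$ of their reference values, by the monotonicity above. So the process stays in $P$ and satisfies its mode exactly. At level $1$ this includes $m_1c_1\ge b_1^2$, since $(5/8)^2<1/2$.

We also have $\delta\ge\sqrt{q/10}\gg\rho^L$. By (3) and (4), the penalty is zero before freezing, so the expected total penalty is $O(1/T)$.

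With probability $1-o(1)$ the process spends all $T$ steps unfrozen at level $1$. By Lemma 8 the expected gain is, for both $i$, at least
$$\Omega\big(T\sqrt q\;e_i\rho^{Ls_i}\big)=\Omega\big(e_iT^{\alpha_i-3\eta/4}\big).$$
Hence $\mathbb E\sum_tw(\pi_t)>e_1T^{\alpha_1-\eta}+e_2T^{\alpha_2-\eta}$ for large $T$. Lemma 3 completes the proof. ∎

## 4 Convergence Rates

It remains to supply programs.

**Lemma 11.** *Every nonempty compact set $S\subset(0,1)^2$ that is semialgebraic over $\mathbb Q$ and has dimension at most one is verifiable.*

*Proof.* We first verify squares. Use two input registers and pairs of registers $(x_l,y_l)\in[0,1]^2$. A step copies the inputs. For each $l$, it chooses $\beta\in\{0,1\}$ and sets
$$x_l'=2x_l-\beta,\qquad y_l'=4y_l-4\beta x_l+\beta.$$
Then $y_l'-(x_l')^2=4(y_l-x_l^2)$. A state with $y_l=x_l^2$ for all $l$ has an infinite exact run. We take $\varphi=C\varphi_0$, where $\varphi_0=\max_l|y_l-x_l^2|$.

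By Appendix A.3, $S$ is a finite union of arcs $\{Q(t,u(t)):t\in[0,1]\}$. Here $Q$ is a polynomial map and $u(t)\in[0,1]$. There is also a polynomial $W$ with
$$W(t,u(t))=0,\qquad|u-u(t)|\le C|W(t,u)|\quad\text{on }[0,1]^2.\tag{8}$$
All coefficients are real algebraic. It suffices to define $I$ for one arc, since we may pad with zero registers and take a union.

Write the coefficients as rational polynomials in a single algebraic number $\vartheta\in(0,1)$, with minimal polynomial $M$. Replace $\vartheta$ by a variable $v$. Restrict $v$ to a rational subinterval of $[0,1]$ around $\vartheta$ on which $|v-\vartheta|\le C|M(v)|$.

The identity $xx'=2\big(\frac{x+x'}2\big)^2-\frac{x^2+x'^2}2$ computes every monomial in $(t,u,v)$ by rational affine operations and squarings of numbers in $[0,1]$. Assign one pair $(x_l,y_l)$ to each squaring, including those of $t,u,v$. Let $I$ impose the affine operations and the interval for $v$, together with $M=0$, $W=0$ and $s=Q$. These are all rational affine conditions on the registers.

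Every point of the arc is the input of a state in $I$ with $\varphi_0=0$. Conversely, in any state of $I$, each computed monomial is within $O(\varphi_0)$ of its true value. So $|v-\vartheta|=O(\varphi_0)$, and then $|u-u(t)|=O(\varphi_0)$ by (8). Hence the input is within $O(\varphi_0)$ of the arc. ∎

*Proof of Theorem 1.* If $\mathcal U$ is the whole square, use the zero game. Otherwise let $\Gamma_0\subseteq[\kappa,1/2-\kappa]^2$ be the closure of its complement in the square. Since $\mathcal U$ is closed and upward closed, a pair lies outside $\mathcal U$ exactly when some point of $\Gamma_0$ exceeds it in both coordinates.

The same is true with $\Gamma_0$ replaced by $\Gamma$, the closure of its set of coordinatewise maximal points. The maximal points form a semialgebraic set with empty interior, so $\dim\Gamma\le1$. Apply Lemma 11 and Theorem 7. ∎

*Proof of Theorem 2.* Take $\Gamma=\{(\alpha,\alpha)\}$ and $D$ large. Theorem 7 gives $V_T=T^{\alpha+o(1)}$ provided $S$ is verifiable. For algebraic $\alpha$, this is Lemma 11.

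For $\alpha_*$, define maps on $\Omega=([0,1/2]\cup\{1\})\times[0,1]$ by
$$F(u,v)=(2u,v/8),\ \ \psi(u,v)=0\quad(u\le1/2),\qquad F(1,v)=(v,1),\ \ \psi(1,v)=1.$$
Both maps are $2$-Lipschitz. Extend them coordinatewise to $2$-Lipschitz maps on $[-1,1]^2$, with values in $[0,1]^2$ and $[0,1]$. Then
$$\Psi=\sum_{n\ge0}10^{-n-1}\,\psi\circ F^n$$
is Lipschitz. The orbit of $(1/2,1)$ stays in $\Omega$. It passes from $(2^{-i},1)$ to $(2^{-3i},1)$ in $i+1$ steps, with $\psi=1$ only at the last of these steps. Therefore $\Psi(1/2,1)=\alpha_*$.

Use registers $(s_1,s_2,u,v,y)$. Let $I$ require $(u,v)=(1/2,1)$ and $s_1=s_2=1-2y$. Let $R$ copy $s$ and require
$$(u,v)\in\Omega,\qquad(u',v')=F(u,v),\qquad y'=10y-\psi(u,v).$$
Each step multiplies $\varphi=2|y-\Psi(u,v)|$ by $10$, and $y=\alpha_*$ starts an infinite exact run. So $S$ is verifiable.

The decimal expansion of $\alpha_*$ is not eventually periodic, and its truncations $p/q$ approximate it to within $q^{-3+o(1)}$. By Roth's theorem (1955), an irrational algebraic number has only finitely many rational approximations within $q^{-5/2}$. Hence $\alpha_*$ is transcendental. ∎

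## A Appendix

### A.1 Proof of Lemma 6

Let $M\ge1$ bound both $\varphi$ and its Lipschitz constant, and choose $p$ with $2^p\ge4BM$. Replace $R$ by its $p$-fold composition. Replace $I$ by the set of states reached from $I$ in $p$ exact steps. Prepend two registers that record the original input and are copied at each step. Projections of rational polytopes are rational polytopes, so this is a program. It has property 1.

For a run as in property 2, we have $\varphi(\xi_1)\ge2^p\Delta$ and
$$\varphi(\xi_{n+1})\ge2^p\big(\varphi(\xi_n)-MB^n\Delta\big).$$
Induction gives $\varphi(\xi_n)\ge M(2B)^n\Delta$. Since $\varphi\le M$, property 2 follows.

It remains to make the inequalities elementary. After clearing denominators, each says that a sum of $2^l$ terms is nonnegative, where every term is $0$, $\pm1$, or plus or minus a register. Average the terms along a binary tree. Store each average in a fresh register, using the new state in the case of $R$, and require the root to be nonnegative.

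Each equation $2\xi_i=\text{term}+\text{term}$ is a pair of elementary inequalities. So are the bounds $-1\le\xi_i\le1$, which all the averages satisfy. Exact runs lift to the enlarged program, and its runs project to runs with no larger errors. Both properties are preserved. ∎

### A.2 Proof of Lemma 9

We drop the block index $j$. Quantities without a time subscript refer to the starting position $\lambda$. Take a martingale of length $n$ from $\lambda$ whose expected penalty satisfies $\mathrm{Pen}\preceq m\tau^\gamma$. By (1) and (3),
$$\sum_{l<n}\mathbb E\operatorname{viol}(\lambda_l)\le\mathrm{Pen}+O(\sqrt\tau)\preceq\tau^{1/2}.\tag{9}$$
Fix $t\in[n/4,n/2]$ with $\mathbb E\operatorname{viol}(\lambda_t)\preceq\tau^{-1/2}$.

**Step 1: the cost persists.** Every mode contains (2), so $2m_l\rho_l\ge z^+_{\mathrm{clk},l}-\operatorname{viol}(\lambda_l)$. The coordinate $z^+_{\rm clk}$ is a martingale, and its initial exponent is $h+r\le\kappa/10$. By (9),
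$$\frac1t\sum_{l<t}\mathbb E[m_l\rho_l]\succeq m\rho.$$
Since $\mathbb Em_l=m$, Jensen's inequality with weights $m_l/(tm)$ gives
$$\sum_{l<t}\mathbb E[m_l\rho_l^L]\succeq\tau m\rho^L\succeq m\tau^{(1-\varepsilon)/2}.$$

**Step 2: the ratio $\theta$ spreads out.** The last quantity exceeds $\mathrm{Pen}+O(1)$ by a positive power of $\tau$. So (1) and the upper bound in (4) imply
$$\sum_{l<t}\mathbb E|b_{l+1}-\theta_lm_{l+1}|\succeq m\tau^{(1-\varepsilon)/2}.$$
Let $\mathbb P^*$ have density $m_t/m$. Because $b$ and $c$ vanish wherever $m$ does, both $\theta_l$ and $c_l/m_l$ are $\mathbb P^*$-martingales in $[0,1]$. The left side above equals $m\sum_{l<t}\mathbb E^*|\theta_{l+1}-\theta_l|$, which is at most $m\sqrt{t\,\mathbb E^*(\theta_t-\theta)^2}$. Therefore
$$\mathbb E^*(\theta_t-\theta)^2\succeq\tau^{-\varepsilon}.$$
In particular, $\varepsilon\ge0$.

**Step 3: mass falls below the parabola.** Let $v_l=c_l/m_l-\theta_l^2\in[-1,1]$. Validity of $\lambda$ gives $|v_0|\preceq\tau^{-\kappa+2h}$, which is smaller than $\tau^{-\varepsilon}$ by a positive power of $\tau$. Also
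$$\mathbb E^*v_t=v_0-\mathbb E^*(\theta_t-\theta)^2.$$
Hence $\delta:=-\mathbb E^*v_t\succeq\tau^{-\varepsilon}$, and the event $A=\{v_t\le-\delta/2\}$ has $\mathbb P^*(A)\ge\delta/2$.

**Step 4: choosing the successor.** Every nonnegative function $Y$ of $\lambda_t$ satisfies $\mathbb E^*[Y/m_t]\le\mathbb E[Y]/m$. We apply this to the finitely many variables
$$1,\qquad z^\pm_{i,t},\qquad\operatorname{viol}(\lambda_t),\qquad\Pi_{\lfloor n/2\rfloor}(\lambda_t).$$
The last has expectation at most $\mathrm{Pen}$, since at least $n/2$ steps remain. By Markov's inequality and a union bound, some outcome in $A$ satisfies $Y/m_t\le(C/\delta)\,\mathbb E[Y]/m$ for all of them. Let $\lambda'$ be its position at time $t$. Then
$$m'\succeq\tau^{-\varepsilon}m,\qquad\frac{(z_i^\pm)'}{m'}\preceq\tau^\varepsilon\frac{z_i^\pm}m,\qquad\operatorname{viol}(\lambda')\preceq\tau^{-1/2+\varepsilon+h},\qquad\Pi_{\lfloor n/2\rfloor}(\lambda')\preceq m'\tau^{\gamma+\varepsilon}.$$
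This proves claims 1 and 3, and shows that $\lambda'$ is $\tau$-valid in some mode. Moreover,
$$(b')^2-m'c'\ge(m')^2\delta/2\succeq\tau^{-2h-3\varepsilon}\ge\tau^{-\kappa/4}.$$
Every start mode, and every mode with active block $j$, requires $m_jc_j\ge b_j^2$. So the mode of $\lambda'$ is a step mode with active block $1-j$.

Finally, $m^2$ and $(m')^2$ have exponents below $\kappa$. By (2), the ratios $z_i^+/m$ and $z_i^-/m$ have opposite exponents at both $\lambda$ and $\lambda'$. The two upper bounds on $(z_i^\pm)'/m'$ therefore give claim 2. ∎

### A.3 Decomposing a curve into arcs

We prove the decomposition (8) used in Lemma 11. By cylindrical decomposition (Bochnak, Coste and Roy, 1998), $S$ is a finite union of points, vertical segments, and closures of graphs $y=y(x)$ over open intervals. All the data are real algebraic. After further subdivision, each graph satisfies a polynomial equation $F(x,y)=0$ with $\partial_yF\ne0$ along it.

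Points and segments are polynomial images of $[0,1]$, so for them we take $W=u$ and $u(t)=0$. A compact part of an open graph is covered by finitely many rational rectangles that the graph crosses from left to right and on which $\partial_yF\ne0$. After rescaling, (8) holds on each rectangle with $W=F$, by the mean value theorem.

It remains to treat an endpoint $x_0$. Since $y$ is bounded, Puiseux's theorem gives an integer $p$ such that, on setting $x=x_0\pm t^p$, the branch becomes a convergent power series $y(t)$ with real algebraic coefficients. Write $G(t,y)=F(x_0\pm t^p,y)$. Let $\nu$ be the order of vanishing of $\partial_yG(t,y(t))$ at $t=0$.

Split $y(t)=y_0(t)+t^{\nu+1}u(t)$, where $y_0$ is the Taylor polynomial of degree $\nu$. Expanding $G$ around $y(t)$ shows that
$$W(t,u)=t^{-2\nu-1}\,G\big(t,\ y_0(t)+t^{\nu+1}u\big)$$
is a polynomial, that $W(t,u(t))=0$, and that $\partial_uW(0,u)$ is a nonzero constant. So (8) holds on a small rectangle after rescaling, with $Q(t,u)=(x_0\pm t^p,\ y_0(t)+t^{\nu+1}u)$. ∎
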